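# A Short Proof of the Uniqueness Theorem for Weighted-Score Wagering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lambert et al. (EC'08) showed that five axioms force a smooth wagering mechanism to pay weighted scores. The theorem concerns finitely many outcomes and a continuous real-valued property on a convex domain, which must be full-dimensional. We give a short, self-contained proof. We show that third parties cannot affect the difference between two players' returns per dollar, and then read the score off a three-player game. No normal form for equal wagers, dyadic approximation, or continuity in the wagers is needed. By replacing one lemma, we also obtain the characterization without smoothness, for any nonconstant property, provided the outcomes are finite and the admissible beliefs form a full-dimensional convex set.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

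**General Terms:** Economics, Theory

**Keywords:** Wagering mechanisms, scoring rules, sybilproofness

## 1. INTRODUCTION

Suppose that several forecasters stake money on their predictions, and that only the stakes are available to pay them. One would like to know every way of dividing the pot that rewards honesty and is unaffected by the use of multiple accounts.

For equal stakes, Kilgour and Gerchak [4] obtain honest reports by paying each forecaster according to how her score compares with the others'. Lambert et al. [5] handle unequal stakes by weighting the scores. Their main result [5, Theorem 3] says that, for a continuous real-valued property on a finite outcome space, no other smooth mechanism is budget-balanced, anonymous, truthful, normal and sybilproof. Later work quotes this theorem [2] or applies its equal-wager version [11]. The same authors' journal article [6] centers on a different characterization, that of the Brier betting mechanism by axioms that include proportionality and homogeneity. The only proof of the theorem known to us is the one in [5], and our comparison is with that proof alone.

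That proof first decomposes each payout into functions of the individual reports, using a representation theorem for elicitable properties [7]. Two further lemmas put the decomposition into a normal form when wagers are equal. The score is then constructed as a limit, by cutting players into $2^\ell$ pieces. Finally the payouts are computed for dyadic wagers and extended to all wagers by continuity.

We avoid these stages by studying the *gap* between two players' returns per dollar. The gap is zero when the two agree, and third parties cannot change it. We may therefore replace all third parties by one player with a fixed report. A player's score is her gap to that player, and budget balance then determines her payout. Two ideas are retained from [5]: differentiating two first-order conditions to show that a mixed derivative vanishes, and bounding the score by means of a very small wager. A pigeonhole argument takes the place of the representation theorem.

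Section 2 gives the model and Section 3 the easy direction. Section 4 contains the entire uniqueness proof. Section 5, which that proof does not use, examines which hypotheses can be dropped.

## 2. PRELIMINARIES

### 2.1 Distribution Properties

Let $\Omega$ be a finite set of outcomes. We view distributions and random variables as vectors in $\mathbb R^\Omega$, so that $E_P[X]=P\cdot X$. Let $D$ be a convex set of distributions that is *full-dimensional*, meaning that it spans $\mathbb R^\Omega$. Full dimension is tacit in [5], and Section 5.2 shows that without it the theorem is false or vacuous.

A *property* is a continuous, nonconstant function $\Gamma:D\to\mathbb R$. The set of reports $\mathcal R$ is the interior of its range, an open interval. A distribution $P\in D$ is *admissible* if $\Gamma(P)\in\mathcal R$. A *score* is a map $s:\mathcal R\to\mathbb R^\Omega$. It is *strictly proper* if, for every admissible $P$, the unique maximizer of $x\mapsto E_P[s(x)]$ is $\Gamma(P)$.

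### 2.2 Wagering Mechanisms

A *game* consists of finitely many players, named by natural numbers, each with a report $r_i\in\mathcal R$ and a wager $m_i>0$. As in [5], wagering zero means being absent and receiving nothing. We write $M=\sum_i m_i$.

A *wagering mechanism* assigns to each player of each game a nonnegative payout $\Pi_i\in\mathbb R^\Omega$. Her *return* is
$$\rho_i=\Pi_i/m_i .$$
A score or mechanism is *smooth* if it is twice continuously differentiable in the reports. We assume no regularity in the wagers.

### 2.3 Mechanism Properties

The five axioms of [5] are as follows.

**Budget balance.** In every outcome, $\sum_i\Pi_i=M$.

**Anonymity.** Renaming the players permutes their payouts accordingly.

**Truthfulness.** In a game with at least two players, fix all wagers and all reports but $r_i$. For every admissible $P$, the unique maximizer of $E_P[\Pi_i]$ is $r_i=\Gamma(P)$. (A lone player must be excluded, since budget balance fixes her payout.)

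**Normality.** Let $P$ be admissible. When player $i$ alters her report, each $E_P[\Pi_j]$ with $j\ne i$ either stays fixed or moves in the direction opposite to $E_P[\Pi_i]$.

**Sybilproofness.** Suppose that a group with a common report redistributes its total wager, possibly creating or removing members. Then the group's total payout is unchanged, and so is the payout of each outsider.

Truthfulness and normality have the following immediate consequence.

> **(★)** Under an admissible $P$, and whatever the others report, a player who reports $\Gamma(P)$ maximizes her own expected return and minimizes that of every other player.

## 3. WEIGHTED-SCORE MECHANISMS

*Definition 1.* A *weighted-score mechanism* has returns
$$\rho_i=1+\sum_j\frac{m_j}{M}\bigl(s^M(r_i)-s^M(r_j)\bigr),\tag{1}$$
where, for each $M>0$, $s^M$ is a strictly proper score with values in $[0,1]^\Omega$.

Multiplying (1) by $m_i$ gives the payout formula of [5, Theorem 3]. The next result is from [5], and we prove it for completeness.

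**THEOREM 1.** *Every weighted-score mechanism satisfies the five axioms.*

PROOF. Payouts are nonnegative because scores lie in $[0,1]$. The terms $m_im_j(s^M(r_i)-s^M(r_j))$ cancel in pairs, which gives budget balance. A player's return depends only on her report and on the total wagered on each report, which gives anonymity and sybilproofness. If player $i$ changes her expected score by $\delta$, her expected payout changes by $m_i(1-m_i/M)\delta$, and that of $j\neq i$ changes by $-m_im_j\delta/M$. This gives truthfulness and normality. ∎

## 4. UNIQUENESS OF WEIGHTED-SCORE MECHANISMS

We call $\rho_i-\rho_j$ the *gap* between players $i$ and $j$. We study it by adding the axioms in turn.

### 4.1 Anonymous and sybilproof mechanisms

The first lemma is the familiar fact that immunity to merging and splitting forces proportional division; see Ju, Miyagawa and Sakai [3]. It rests on the classical linearity of bounded additive functions [1], whose proof we include.

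**LEMMA 1.** *In an anonymous and sybilproof mechanism, players with the same report have the same return. Redistributing wagers among them changes neither this common return nor anyone else's.*

PROOF. Take a group with a common report and total wager $c$. Fix the outcome and the outsiders' reports and wagers. The claim about outsiders is part of sybilproofness.

The payout of a member who wagers $u$ depends neither on her name nor on how the other members divide $c-u$. Call it $f(u)$. Splitting a member in two gives $f(u+v)=f(u)+f(v)$ for $u+v\le c$. In particular $0\le f\le f(c)$.

Thus $e(u)=f(u)-uf(c)/c$ is bounded and additive with $e(c)=0$, so $|e(u)|=|e(c-u)|$. Doubling whichever of $u$ and $c-u$ is at most $c/2$ gives $2|e(u)|\le\sup|e|$ for every $u$. Hence $e=0$, and every member has return $f(c)/c$. ∎

### 4.2 Adding truthfulness and normality

We need only one fact about $\Gamma$.

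**LEMMA 2.** *Let $x<y$ be reports and let $X\in\mathbb R^\Omega$. If $E_P[X]=0$ whenever $\Gamma(P)\in\{x,y\}$, then $X=0$.*

PROOF. Otherwise $E_Q[X]\ne0$ for some $Q\in D$, since $D$ spans $\mathbb R^\Omega$. Choose $P_1,P_2,P_3\in D$ with
$$\Gamma(P_1)<x<\Gamma(P_2)<y<\Gamma(P_3).$$
After moving them slightly toward $Q$ if necessary, we may assume that $X$ has nonzero expectation under all three. Two of these expectations have the same sign, so $E_P[X]\neq0$ along the segment joining those two distributions. But $\Gamma$ takes the value $x$ or $y$ on that segment, a contradiction. ∎

**LEMMA 3.** *In a smooth, anonymous, sybilproof, truthful and normal mechanism, the gap between two players does not depend on the report of a third.*

PROOF. Let $i,j,k$ be distinct players. Write $\rho_i-\rho_j=g(x,z)$, where $x=r_i$ and $z=r_k$ vary and everything else is fixed. By (★), applied to player $i$ and then to player $k$,
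$$E_P[\partial_xg(x,z)]=0\ \text{ if }\Gamma(P)=x,\qquad E_P[\partial_zg(x,z)]=0\ \text{ if }\Gamma(P)=z.$$
With $P$ fixed, differentiate the first identity in $z$ and the second in $x$. This gives $E_P[\partial_x\partial_zg(x,z)]=0$ whenever $\Gamma(P)\in\{x,z\}$. By Lemma 2, $\partial_x\partial_zg=0$ for $x\ne z$, and by continuity also for $x=z$.

Therefore $\partial_zg(x,z)=\partial_zg(r_j,z)$. The right side is zero, because $g(r_j,\cdot)=0$ by Lemma 1. ∎

### 4.3 Adding budget balance

We can now prove Theorem 3 of [5].

**THEOREM 2.** *Let $\Omega$ be finite, and let $\Gamma$ be a continuous, nonconstant, real-valued property on a full-dimensional convex domain. A smooth wagering mechanism is budget-balanced, anonymous, truthful, normal and sybilproof if and only if it is a weighted-score mechanism whose scores $s^M$ are smooth.*

PROOF. Theorem 1 gives one direction. For the other, fix $M>0$ and a reference report $o$. All games below have total wager $M$.

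STEP 1: *A gap depends only on the two reports.* Suppose that players $i\ne j$ report $x$ and $y$, and let $0<\varepsilon<\min(m_i,m_j)$. Let each of them pass all but $\varepsilon$ of her wager to a new player with the same report. Change the reports of all players other than $i$ and $j$ to $o$, one at a time, and merge those players. By Lemmas 1 and 3, the gap $\rho_i-\rho_j$ has not changed. Up to names, the game is now
$$\text{reports }(x,y,o),\qquad\text{wagers }(\varepsilon,\varepsilon,M-2\varepsilon).\tag{2}$$
Any two games with such a pair of players can be reduced using the same $\varepsilon$. So the gap is a function $d(x,y)$ of the two reports alone.

STEP 2: *The formula.* Put $s(x)=d(x,o)$. In game (2), the identity $\rho_1-\rho_2=(\rho_1-\rho_3)-(\rho_2-\rho_3)$ reads $d(x,y)=s(x)-s(y)$. Hence, in every game,
$$\rho_i-\rho_j=s(r_i)-s(r_j).$$
Multiply by $m_j/M$ and sum over $j$. Budget balance says $\sum_jm_j\rho_j=M$, so the result is (1) with $s^M=s$.

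STEP 3: *The score.* For two players with reports $(x,y)$ and wagers $(\varepsilon,M-\varepsilon)$, formula (1) gives
$$0\le\rho_1=1+(1-\varepsilon/M)\bigl(s(x)-s(y)\bigr).$$
Since the mechanism is smooth and truthful, $s$ is smooth and strictly proper. Letting $\varepsilon\to0$ shows that $s(y)-s(x)\le1$ in every outcome, for all $x$ and $y$. Subtracting $\inf_xs(x)$, outcome by outcome, therefore places the values of $s$ in $[0,1]^\Omega$. This preserves (1), smoothness and strict propriety. ∎

## 5. EXTENSIONS

### 5.1 Removing smoothness

Section 4 used normality only through (★). Some later papers define normality by a condition of that kind, involving only changes to the truthful report [8]. The original axiom constrains every change of report, and this extra strength can stand in for smoothness. It also allows reports to be vectors or whole distributions.

**THEOREM 3.** *Let $\Omega$ be finite. Let the admissible distributions form a full-dimensional convex set $A$, and let $\Gamma$ be any nonconstant map from $A$ onto a set of reports $\mathcal R$. A wagering mechanism, smooth or not, satisfies the five axioms of Section 2.3 if and only if it is a weighted-score mechanism.*

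The second step below uses the envelope argument familiar from scoring rules and mechanism design [10, 9].

PROOF. Theorem 1 and Lemma 1 apply unchanged. So does the proof of Theorem 2, apart from the smoothness of $s$, once we have the conclusion of Lemma 3. Assume the five axioms, keep the notation $g(x,z)=\rho_i-\rho_j$ of that lemma, and put $h(x,z)=\rho_k$.

STEP 1: *There is a number $\lambda(x)$ such that, for all $z,z'$,*
$$g(x,z')-g(x,z)=\lambda(x)\bigl(h(x,z')-h(x,z)\bigr).\tag{3}$$

Fix $x$ and $z\ne z'$. Let $\Delta_\ell$ be the change in $\rho_\ell$ when $k$ switches from $z$ to $z'$. Let $C$ be the interior of the cone generated by $A$. It is convex, and it is dense in that cone because $A$ spans $\mathbb R^\Omega$.

By truthfulness, $p\cdot\Delta_k$ takes both signs on $C$, so the hyperplane $\Delta_k^\perp$ meets $C$. By normality, $(p\cdot\Delta_\ell)(p\cdot\Delta_k)\le0$ on $C$ for $\ell\ne k$. The second factor takes both signs near each point of $\Delta_k^\perp\cap C$, so the first vanishes at these points. They span $\Delta_k^\perp$, so $\Delta_\ell$ is a multiple of $\Delta_k$. This gives (3), with a multiplier that might depend on the pair $\{z,z'\}$.

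For three distinct reports $z,z',z''$, the three values of $h(x,\cdot)$ are not collinear, since each is strictly best under some admissible belief. Their successive differences $e_1,e_2$ are thus linearly independent. The multipliers of the three pairs satisfy $\lambda_1e_1+\lambda_2e_2=\lambda_3(e_1+e_2)$, so they coincide. Hence pairs that share a report have the same multiplier, and therefore all pairs do.

STEP 2: *The function $\lambda$ is constant.* Take $P_0,P_1\in A$. For $t\in[0,1]$ put $P_t=(1-t)P_0+tP_1$ and $x_t=\Gamma(P_t)$.

Fix $z$ and a player $\ell$. By (★), $P_t\cdot\rho_\ell(x_t,z)$ is the maximum (if $\ell=i$) or the minimum (otherwise) over $x$ of the affine functions $t\mapsto P_t\cdot\rho_\ell(x,z)$. Their slopes are bounded, because $0\le\rho_\ell\le M/m_\ell$. So this envelope is Lipschitz. At an interior point where it is differentiable, its derivative is the slope of the affine function touching it, namely $(P_1-P_0)\cdot\rho_\ell(x_t,z)$.

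It follows that, for fixed $z$ and $z'$, the functions
$$u(t)=P_t\cdot\bigl(g(x_t,z')-g(x_t,z)\bigr),\qquad w(t)=P_t\cdot\bigl(h(x_t,z')-h(x_t,z)\bigr)$$
are Lipschitz. By (3), they satisfy $u=\lambda(x_t)w$ everywhere and $u'=\lambda(x_t)w'$ almost everywhere.

Given $t_0\in[0,1]$, choose $z'=x_{t_0}$ and any $z\neq z'$. Truthfulness for player $k$ gives $w(t_0)>0$. Near $t_0$, the quotient $u/w=\lambda(x_t)$ is then Lipschitz with derivative zero almost everywhere, so it is constant. Thus $\lambda(x_t)$ is locally constant on $[0,1]$, and $\lambda(\Gamma(P_0))=\lambda(\Gamma(P_1))$.

Finally, Lemma 1 gives $g(r_j,\cdot)=0$, so $\lambda(r_j)=0$. Hence $\lambda=0$, and by (3) the gap does not depend on $z$. ∎

### 5.2 Full dimension is necessary

Return to the setting of Section 2, but suppose that $D$ does not span $\mathbb R^\Omega$. Choose $Z\ne0$ with $|Z|\le1$ and $E_P[Z]=0$ for all $P\in D$.

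If any smooth mechanism satisfies the five axioms, there is a smooth strictly proper score $s$ with values in $[0,1]^\Omega$. Indeed, take the payout of a player who wagers $1/2$ against one opponent with the same wager and a fixed report. Now define
$$\rho_i=1+\sum_j\frac{m_j}{2M}\bigl(s(r_i)-s(r_j)+Z\sin(r_i-r_j)\bigr).$$
These returns are smooth and nonnegative. The new term is antisymmetric in $i,j$ and has zero expectation, so the proof of Theorem 1 gives all five axioms. In a two-player game, however, $\partial^2\rho_1/\partial r_1\partial r_2$ is not identically zero. The mechanism is therefore not of the form (1).

## 6. CONCLUSION

The uniqueness theorem of Lambert et al. follows from two facts about returns: players who agree earn the same return, and third parties cannot move the gap between two players. Every gap can then be computed in a three-player game, and budget balance turns the gaps into payouts.

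Smoothness and the one-dimensional report space served only to establish the second fact. With the original form of normality, and a full-dimensional convex set of admissible beliefs, both can be dropped. All of our results assume finitely many outcomes, and we have not treated the measurability questions that arise on infinite outcome spaces.

## 7. REFERENCES

[1] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[2] R. Cummings, D. M. Pennock, and J. Wortman Vaughan. The possibilities and limitations of private prediction markets. arXiv:1602.07362, 2016.

[3] B.-G. Ju, E. Miyagawa, and T. Sakai. Non-manipulable division rules in claim problems and generalizations. *Journal of Economic Theory*, 132(1):1–26, 2007.

[4] D. M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 1(2):108–113, 2004.

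[5] N. Lambert, J. Langford, J. Wortman, Y. Chen, D. Reeves, Y. Shoham, and D. M. Pennock. Self-financed wagering mechanisms for forecasting. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008.

[6] N. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. Reeves, Y. Shoham, and D. M. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 156:389–416, 2015.

[7] N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008.

[8] Y. Luo, D. M. Pennock, and X. Wang. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389, 2026.

[9] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[10] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

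[11] J. Witkowski, R. Freeman, J. Wortman Vaughan, D. M. Pennock, and A. Krause. Incentive-compatible forecasting competitions. arXiv:2101.01816, 2021.
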